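# Robust Value Iteration When the Uncertain Variable Is Not Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust projected value iteration is known to converge when an exploration chain dominates all the uncertain transitions. Representing an offending *state* exactly does not remove the need for this condition. We ask what happens when an offending *state variable* is represented exactly. The state is a pair $(x,i)$, where $x$ has known dynamics and is approximated by arbitrary linear features, and $i$ is an uncertain or controlled regime with $m$ values.

Convergence is guaranteed for all such problems if and only if the discount factor is below $2/\big(1+\sqrt{2\lfloor m^2/4\rfloor/m}\big)$. This number is $1$ for two regimes and $4\sqrt3-6\approx0.928$ for three. We then determine which restrictions on the regime transitions give convergence at every discount factor. Within each communicating class, Nature and the controller may choose *when* the regime jumps but not *where* it lands, and the jump chain must be reversible. No other choice of projection weights, shared by all policies, raises the threshold or enlarges this class.

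## 1 Introduction

Robust Markov decision processes (RMDPs) evaluate a policy under the worst transition law in an uncertainty set [11, 15]. For large state spaces, Tamar, Xu and Mannor [19] introduced robust projected value iteration (RPVI), which alternates a robust Bellman update with a least squares fit. They proved convergence for arbitrary features under a *domination* condition: $\gamma P\le\beta\hat P$ for every admissible law $P$, where $\gamma$ is the discount factor, $\hat P$ is the exploration chain and $\beta<1$. When $\gamma$ is near one, this leaves little room for uncertainty.

Transitions to terminal states are exempt from the condition, which is why the method suits optimal stopping. Section 3.4 of [19] considers whether the exemption arises because terminal values are not approximated. The authors report that it does not: one violating state can cause divergence even if its value is represented exactly.

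There is another reading of the exemption. Being stopped or not is a binary *variable* that is kept exact, while the other variables evolve on their own. Many models have this form. Prices and weather are high dimensional, whereas the uncertainty and the decisions concern a small variable such as the condition of a plant. If that variable is kept exact, may its dynamics be arbitrarily uncertain? We answer this question with the following results.

1. For arbitrary dynamics of an $m$-valued variable, we find the exact discount threshold for convergence (Theorem 4).
2. We characterize the transition structures that give convergence at every discount factor (Theorem 7).
3. We show that other projection weights do not improve either result (Theorem 8).
4. We apply the results to stopping, switching and option pricing. The convergence theorem of [19] is the case $m=2$.

Later convergence results for robust linear approximation improve the constant in the domination condition [16], or use feature-dependent uncertainty sets of small radius [22]. The analysis in [14] allows every discount factor, with an error that depends on how nearly the features are closed under Bellman updates. Averagers are stable under any uncertainty [9, 19], whereas general features can diverge off policy [5]. Stability of a given instance can be studied through a joint spectral radius [12]. Our conditions do not involve the features or the chain on $x$, and they are necessary as well as sufficient.

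Without uncertainty, the iteration studied here is the standard regression method for optimal switching [2, 6, 8]. It is analyzed for piecewise constant features in [1]. The opposite arrangement, with the exogenous variable kept exact, is studied in [13]. The closest positive result is that of Tsitsiklis and Van Roy [20] on stopping problems and stopping games. Since two-mode switching reduces to a two-obstacle problem for the difference of the values [10], the case $m=2$ is a modest extension of their result and of [19]. To our knowledge, the thresholds for $m\ge3$ and the characterization are new even without uncertainty.

## 2 Background

This section sets up the model and the iteration, and records two lemmas.

### 2.1 Robust MDPs with a Regime Variable

A state is a pair $(x,i)\in\mathcal X\times[m]$, where $\mathcal X$ is finite and $m\ge2$. We call $i$ the *regime*. Each state has finitely many actions $u$, each with a reward $r(x,i,u)$ and a nonempty compact set $\mathcal P(x,i,u)$ of next-state laws. A law may have mass less than one, the deficit being termination with value zero. For $\gamma\in(0,1)$, the robust Bellman operator is

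$$Tv(x,i)=\max_u\Big\{r(x,i,u)+\gamma\min_{P\in\mathcal P(x,i,u)}\sum_{x',j}P(x',j)\,v(x',j)\Big\}.$$

Its fixed point is the optimal robust value $V^*$. Fixing a policy $\pi$ gives the operator $T^\pi$, with fixed point $V^\pi$ [11, 15]. This is the case of one action per state, so our results cover policy evaluation as well.

**Assumption 1.** There are a substochastic matrix $\hat P$ on $\mathcal X$ and a positive probability vector $d$ with $d^\top\hat P\le d^\top$, such that every $P\in\mathcal P(x,i,u)$ has the form

$$P(x',j)=\hat P(x'|x)\,p_{x'}(j),\tag{1}$$

where each $p_{x'}$ is a probability vector on $[m]$.

This assumption is in force throughout. As in [19], $d$ may be a stationary distribution or the normalized visit counts of a terminating chain. The next regime may depend on $x$, $i$, $u$, $x'$ and Nature's choice in any way.

To describe restrictions on the regime, let $e_i$ be the $i$th unit vector. An *envelope* is a tuple $K=(K_1,\dots,K_m)$ of compact convex sets of probability vectors with $e_i\in K_i$, so that leaving the regime unchanged is never ruled out. An RMDP *has envelope* $K$ if the vectors in (1) can always be taken in $K_i$. Its uncertainty sets may vary with the state and need not fill the envelope. Let $\mathcal M$ be the set of $m\times m$ matrices whose $i$th row lies in $K_i$ for every $i$. In the *full* envelope, each $K_i$ is the whole simplex.

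### 2.2 The Projected Iteration

Let $S\subseteq\mathbb R^{\mathcal X}$ be the span of any features $\phi$. For a function $v$ on $\mathcal X\times[m]$, write $v(x)\in\mathbb R^m$ and $v_i\in\mathbb R^{\mathcal X}$ for its sections. Let $\Pi$ project each $v_i$ onto $S$ in the $d$-weighted Euclidean norm $\|\cdot\|_d$. RPVI and its fixed point equation are

$$v^{n+1}=\Pi Tv^n,\qquad \tilde V=\Pi T\tilde V.\tag{2}$$

For a fixed policy, this is the method of [19] with features $\phi(x)\otimes e_i$ and weights $d(x)/m$. An *instance* is an RMDP together with $d$ and $S$.

For a seminorm $\nu$ on $\mathbb R^m$, put $\|v\|_\nu^2=\sum_xd(x)\,\nu(v(x))^2$. We call $\nu$ *Euclidean* if $\nu(b)^2=b^\top Hb$ for some $H\succeq0$.

**Lemma 2.** Consider an instance with envelope $K$.

(a) For any $v,v'$ there are matrices $M(x,x')\in\mathcal M$ such that
$$(Tv-Tv')(x)=\gamma\sum_{x'}\hat P(x'|x)\,M(x,x')\,(v-v')(x').$$

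(b) If $\nu(Mb)\le\rho\,\nu(b)$ for all $M\in\mathcal M$ and all $b$, then $\|Tv-Tv'\|_\nu\le\gamma\rho\|v-v'\|_\nu$.

(c) If $\nu$ is Euclidean, $\Pi v=v$ and $\Pi v'=0$, then $\|v+v'\|_\nu^2=\|v\|_\nu^2+\|v'\|_\nu^2$.

*Proof.* Fix $(x,i)$. The number $(Tv-Tv')(x,i)$ lies between the minimum and the maximum of $\gamma P^\top(v-v')$ over all laws (1) with $p_{x'}\in K_i$. These laws form a compact convex set, so one of them gives equality. Its vectors $p_{x'}$ are the $i$th rows in (a).

Part (b) follows from (a), the triangle inequality, and the bound $\|\hat Pf\|_d^2\le d^\top\hat P(f^2)\le\|f\|_d^2$. In (c), the cross term is $2\sum_{i,j}H_{ij}\langle v_i,v'_j\rangle_d=0$. ∎

We say that RPVI *fails* on an instance if the equation in (2) has no solution and every run is unbounded. An instance is *linear* if it has one action and one law at each state. In that case $Tv=r+\gamma Av$, where $A$ is the transition operator.

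**Lemma 3.** Suppose that in a linear instance $\Pi A$ has a real eigenvalue $\mu\ge1/\gamma$. Then RPVI fails after $\hat P$ is multiplied by $1/(\gamma\mu)$ and the rewards are chosen suitably.

*Proof.* After the rescaling, $\gamma\Pi A$ has eigenvalue $1$ on $S^m$. Take a nonzero linear functional $y$ on $S^m$ with $y\circ\gamma\Pi A=y$, and a reward $r\in S^m$ with $y(r)=1$. Then $y(\Pi Tv)=y(v)+1$ for all $v\in S^m$. ∎

## 3 Arbitrary Regime Dynamics

In this section the envelope is full. We prove a contraction bound, show that it is attained, and relate it to the quality of the greedy policy.

### 3.1 The Discount Threshold

Let $\operatorname{sp}(b)=\max_ib_i-\min_ib_i$, and define

$$D_m=\sqrt{\frac{2\lfloor m^2/4\rfloor}{m}},\qquad \lambda_m=\frac{1+D_m}{2}.$$

**Theorem 4.**

(a) If $\gamma\lambda_m<1$, then in every instance RPVI converges geometrically to a unique fixed point $\tilde V$, and
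$$\|\tilde V-V^*\|_{\rm sp}\le\frac{\|V^*-\Pi V^*\|_{\rm sp}}{1-\gamma\lambda_m}.\tag{3}$$

(b) If $\gamma\lambda_m\ge1$, then RPVI fails on an instance with $\dim S=m-1$.

For $m=2,3,4$, the threshold $1/\lambda_m$ equals $1$, $4\sqrt3-6$ and $2\sqrt2-2$. For large $m$ it is asymptotic to $\sqrt{8/m}$.

*Proof of (a).* Let $\nu(b)^2=2\sum_i(b_i-\bar b)^2$, where $\bar b$ is the mean of $b$. Then

$$\operatorname{sp}(b)\le\nu(b)\le D_m\operatorname{sp}(b).\tag{4}$$

For the first inequality, keep only the two extreme coordinates. For the second, note that the convex function $\nu^2$ is maximized over $[0,1]^m$ at a vertex, and a vertex with $h$ ones gives $2h(m-h)/m\le D_m^2$.

By Lemma 2(c), the reflection $2\Pi-I$ preserves $\|\cdot\|_\nu$. By (4), it expands $\|\cdot\|_{\rm sp}$ by a factor of at most $D_m$. Since $\Pi$ is the average of this reflection and the identity, $\|\Pi v\|_{\rm sp}\le\lambda_m\|v\|_{\rm sp}$. Stochastic matrices do not increase the span, so Lemma 2(b) gives

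$$\|\Pi Tv-\Pi Tv'\|_{\rm sp}\le\gamma\lambda_m\|v-v'\|_{\rm sp}.\tag{5}$$

It remains to control the common level of the regimes. A stochastic matrix $M$ satisfies $|(Mb)_1|\le|b_1|+\operatorname{sp}(b)$. Hence Lemma 2(a) gives

$$\|(\Pi Tv-\Pi Tv')_1\|_d\le\gamma\|(v-v')_1\|_d+\gamma\|v-v'\|_{\rm sp}.$$

For small $\eta>0$, the map $\Pi T$ is therefore a contraction with modulus $\gamma(\lambda_m+\eta)$ in the norm $\|v\|_{\rm sp}+\eta\|v_1\|_d$. Finally, (3) follows by applying (5) to
$$\tilde V-V^*=(\Pi T\tilde V-\Pi TV^*)+(\Pi V^*-V^*).\tag{6}$$
∎

*Proof of (b).* Let $\mathcal X$ be the set of permutations of $[m]$. Let $d$ and every row of $\hat P$ be uniform. For $b\in\mathbb R^m$, define the function $[b](x,i)=b_{x(i)}$.

Put $h=\lfloor m/2\rfloor$. Let $f(l)=1$ for $l\le h$ and $f(l)=m$ for $l>h$. When $x$ moves to $x'$, let regime $i$ move to the regime $j$ with $x'(j)=f(x(i))$. Then $A[b]=[b\circ f]$.

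Let $\alpha$ be the unit vector in the direction of $\mathbf 1_{\{1,\dots,h\}}-\frac hm\mathbf 1$, and let $\sigma=(e_1-e_m)/\sqrt2$. Since $h(m-h)=\lfloor m^2/4\rfloor$,

$$\langle\alpha,\sigma\rangle=1/D_m,\qquad b\circ f\in D_m\langle\sigma,b\rangle\,\alpha+\mathbb R\mathbf 1.$$

The vectors $a=\sigma+\alpha$, $a'=\sigma-\alpha$ and $\mathbf 1$ are mutually orthogonal. Let $S$ be spanned by the $m$ functions $x\mapsto a_{x(i)}$. For a uniform permutation $x$ and any $b$,

$$\mathbb E\,[a_{x(i)}b_{x(j)}]=\begin{cases}\langle a,b\rangle/m,& i=j,\\ -\langle a,b\rangle/(m(m-1)),& i\ne j.\end{cases}$$

Taking $b=a$ shows that $\dim S=m-1$. The formula also gives $\Pi[a']=\Pi[\mathbf 1]=0$. Since $\Pi[a]=[a]$ and $\alpha=(a-a')/2$, we get $\Pi[\alpha]=[a]/2$. Consequently

$$\Pi A[a]=\lambda_m[a],\qquad \Pi A[a']=(\lambda_m-1)[a].\tag{7}$$

Lemma 3 completes the proof. ∎

### 3.2 Remarks on the Error Bound

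The span seminorm is enough to control decisions.

**Proposition 5.** If $\pi$ is greedy for $v$, that is, $T^\pi v=Tv$, then
$$\sum_xd(x)\max_i\,(V^*-V^\pi)(x,i)\le\frac{\gamma}{1-\gamma}\|v-V^*\|_{\rm sp}.$$

*Proof.* Let $q(x)=\max_i(V^*-V^\pi)(x,i)\ge0$ and $s(x)=\operatorname{sp}((v-V^*)(x))$. Apply Lemma 2(a) to each term of
$$V^*-V^\pi=(TV^*-Tv)+(T^\pi v-T^\pi V^*)+(T^\pi V^*-T^\pi V^\pi).$$
This gives $q\le\gamma\hat P(s+q)$. Hence $(1-\gamma)\,d^\top q\le\gamma\,d^\top s\le\gamma\|s\|_d$. ∎

For $m\ge3$, the factor in (3) has the right order as $\gamma\uparrow1/\lambda_m$. In the example above, take $r=[a']-\gamma A[a']$, so that $V^*=[a']$. By (7), the run started at $\Pi V^*=0$ is

$$v^n=-\gamma(\lambda_m-1)\sum_{t<n}(\gamma\lambda_m)^t\,[a].$$

This also shows that, above the threshold, $n$ steps of backward regression can amplify the approximation error by a factor of order $(\gamma\lambda_m)^n$.

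## 4 Convergence at Every Discount Factor

Discount factors in applications often exceed $1/\lambda_3$. We now identify the envelopes that need no restriction on $\gamma$.

### 4.1 The Timing Condition

For $j\ne i$, draw an edge $i\to j$ if some $p\in K_i$ has $p_j>0$. A *class* is a strongly connected component of this graph.

**Assumption 6.** Every class $C$ with at least two regimes has the following properties.

(i) For distinct $i,j\in C$, the ratio $J_{ij}=p_j/(1-p_i)$ is the same for all $p\in K_i\setminus\{e_i\}$.

(ii) There are numbers $w_i>0$ with $w_iJ_{ij}=w_jJ_{ji}$ for all distinct $i,j\in C$.

We set $J_{ii}=0$. Under (i), the probability of a jump may be completely unknown, but the chance that a jump lands on a given regime of the class is fixed. Under (ii), the resulting jump chain is reversible. Classes with one regime are unrestricted.

**Theorem 7.** Let $K$ be an envelope.

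(a) Suppose $K$ satisfies Assumption 6. For every $\gamma<1$ there is a Euclidean norm $\nu$, depending only on $K$ and $\gamma$, such that $\Pi T$ is a $\sqrt\gamma$-contraction in $\|\cdot\|_\nu$ for every instance with envelope $K$. If all regimes form one class, then moreover
$$\|\tilde V-V^*\|_{\mathcal E}\le\frac{\|V^*-\Pi V^*\|_{\mathcal E}}{\sqrt{1-\gamma^2}},\qquad \mathcal E(b)^2=\frac12\sum_{i,j}w_iJ_{ij}(b_i-b_j)^2.\tag{8}$$

(b) Suppose $K$ violates Assumption 6. Then there is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, RPVI fails on an instance with envelope $K$.

### 4.2 Sufficiency

*Proof of Theorem 7(a).* Order the classes so that every $M\in\mathcal M$ is block triangular. A class with one regime contributes a scalar diagonal block in $[0,1]$. By (i), a larger class $C$ contributes
$$M_C=I-\Theta(I-J),$$
where $\Theta$ is diagonal with entries $1-M_{ii}\in[0,1]$.

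Let $W=\operatorname{diag}(w)$ and $H=W(I-J)$. By (ii), $H$ is symmetric, and

$$b^\top W(I\mp J)b=\frac12\sum_{i,j}w_iJ_{ij}(b_i\mp b_j)^2+\sum_iw_i\Big(1-\sum_jJ_{ij}\Big)b_i^2.\tag{9}$$

Thus $0\preceq H\preceq2W$. With $g=(I-J)b$ we have $M_Cb=b-\Theta g$ and $Hb=Wg$. Therefore

$$\begin{aligned}(M_Cb)^\top H(M_Cb)&=b^\top Hb-2g^\top W\Theta g+g^\top\Theta H\Theta g\\&\le b^\top Hb-2g^\top W(\Theta-\Theta^2)g\ \le\ b^\top Hb.\end{aligned}\tag{10}$$

If some row of $J$ sums to less than one, then $H\succ0$ by (9) and connectedness. Otherwise $\ker H=\mathbb R\mathbf 1$ and $M_C\mathbf 1=\mathbf 1$. In that case a change of basis makes $M_C$ block triangular. Its diagonal blocks are the scalar $1$ and the induced map on $\mathbb R^C/\mathbb R\mathbf 1$, where $H$ is positive definite.

Hence, in one fixed basis, all $M\in\mathcal M$ are block triangular with diagonal blocks of Euclidean norm at most one. The other blocks are uniformly bounded. Rescaling successive blocks of coordinates by powers of a small number makes those other blocks as small as we wish. We obtain a Euclidean norm with $\nu(Mb)\le\gamma^{-1/2}\nu(b)$ for all $M\in\mathcal M$. The contraction follows from Lemma 2(b) and (c).

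If there is only one class, then $b^\top Hb=\mathcal E(b)^2$. By (10) and Lemma 2(b), $T$ has modulus $\gamma$ in $\|\cdot\|_{\mathcal E}$. Applying Lemma 2(c) to (6) gives
$$\|\tilde V-V^*\|_{\mathcal E}^2\le\gamma^2\|\tilde V-V^*\|_{\mathcal E}^2+\|V^*-\Pi V^*\|_{\mathcal E}^2,$$
which is (8). ∎

### 4.3 Necessity

The converse must produce instability from stochastic matrices, all of whose products are bounded. We show that the envelope has no common quadratic Lyapunov function, and then build features that expose this fact.

Two ingredients are borrowed. The duality step is of the kind used for time-varying structured uncertainty [18], and common Euclidean norms are studied in [3, 17]. Turning a vector through many small angles by successive projections goes back to von Neumann [21, Ch. V].

*Proof of Theorem 7(b).* Let $C$ be a violating class. Regimes outside $C$ will never move. The functions that vanish on those regimes then form an invariant subspace, so we may work in $\mathbb R^C$.

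For each $i\in C$, choose a finite set $K_i'\subseteq K_i\setminus\{e_i\}$ that contains a witness for every edge from $i$ within $C$. If (i) fails at $i$, also include two vectors with different ratios. Using $p\in K_i'$ in regime $i$ and holding the other regimes fixed gives the *elementary matrix*
$$I-e_i\ell^\top,\qquad \ell=(e_i-p)|_C.$$
Denote these finitely many matrices by $M_s$.

**Step 1: no nonzero $H\succeq0$ satisfies $M_s^\top HM_s\preceq H$ for all $s$.** For an elementary matrix, the inequality reads
$$(\ell^\top b)\big(2e_i^\top Hb-H_{ii}\,\ell^\top b\big)\ge0\quad\text{for all }b.$$
Since $\ell\ne0$, the second linear form must be a multiple of the first. So $He_i$ is a multiple of $\ell$, which gives
$$H_{ij}=-H_{ii}\,\frac{p_j}{1-p_i}\qquad(p\in K_i',\ j\in C\setminus\{i\}).\tag{11}$$

If $H\ne0$, some diagonal entry is positive. If $H_{ii}>0$ and $i\to j$ within $C$, then $H_{ij}\ne0$ by (11), and so $H_{jj}>0$. Hence all diagonal entries are positive. Now (11) shows that the ratios do not depend on $p\in K_i'$, and that they satisfy (ii) with $w_i=H_{ii}$. This contradicts the choice of $C$ and of the sets $K_i'$.

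**Step 2: an expanding family of vectors.** Let $H\succeq0$ range over matrices of trace one, and let $X_s\succeq0$ range over tuples of total trace one. By Step 1 and compactness,
$$\min_H\max_{(X_s)}\ \operatorname{tr}\Big(H\sum_s(M_sX_sM_s^\top-X_s)\Big)=\min_H\max_s\lambda_{\max}(M_s^\top HM_s-H)>0.$$
By the minimax theorem, some tuple satisfies $\sum_sM_sX_sM_s^\top\succ\sum_sX_s$.

Split each $X_s$ into rank-one terms. We obtain vectors $b_1,\dots,b_N$, not all zero, each with an elementary matrix $M^{(\omega)}$. Let $B$ have rows $b_\omega^\top$, and let $G$ have rows $(M^{(\omega)}b_\omega)^\top$. Then $G^\top G\succeq\rho^2B^\top B$ for some $\rho>1$.

The map $Gy\mapsto\rho By$ is therefore well defined and nonexpansive. Extending it by zero on the orthogonal complement gives an $N\times N$ matrix $Z$ with
$$\|Z\|\le1,\qquad ZG=\rho B.$$

**Step 3: implementing $Z$ by projections.** Choose $n\ge2m$ so large that $\rho\cos^{2n}\tau>1$, where $\tau=\pi/(2n)$. Let $Z'=(I-Z^\top Z)^{1/2}$. For $0\le t\le n$, define isometries from $\mathbb R^N$ into $\mathbb R^{3N}$ by

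$$F_ty=\big(\cos(t\tau)\,y,\ 0,\ \sin(t\tau)\,y\big),\qquad F_{n+t}y=\big(\sin(t\tau)\,Zy,\ \sin(t\tau)\,Z'y,\ \cos(t\tau)\,y\big).$$

The two definitions of $F_n$ agree. Set $F_{2n+1}=F_0$. Then
$$F_t^\top F_{t-1}=(\cos\tau)I\quad(1\le t\le2n),\qquad F_{2n+1}^\top F_{2n}=Z.\tag{12}$$

Let $L=2n+2$ and $\mathcal X=\mathbb Z_L\times[3N]$, with $d$ uniform. We call $t$ the *layer* of the state $(t,\omega)$. The chain moves from $(t,\omega)$ to $(t-1,\omega)$. The regime stays fixed, except that the step out of $(0,\omega)$ uses $M^{(\omega)}$ when $\omega\le N$. This linear instance has envelope $K$.

Let $S$ consist of the functions whose restriction to each layer $t$ lies in the range of $F_t$. On that layer, an element of $S^C$ is a matrix $F_tY$, with one column for each regime.

Let $v$ equal $F_{2n+1}B$ on layer $2n+1$ and vanish elsewhere. One application of $\Pi A$ produces $F_0G$ on layer $0$. By (12), the next $2n$ applications produce $\cos^{2n}(\tau)F_{2n}G$ on layer $2n$. One more application multiplies the coefficient matrix by $Z$. Thus
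$$(\Pi A)^Lv=\rho\cos^{2n}(\tau)\,v.$$

Let $\mu>1$ be the positive $L$th root of this factor. The sum $\sum_{t<L}\mu^{-t}(\Pi A)^tv$ is nonzero, because its terms lie on distinct layers. It is an eigenvector of $\Pi A$ with eigenvalue $\mu$. Lemma 3 proves the claim with $\gamma_0=1/\mu$. ∎

## 5 Other Projection Weights

A single linear instance can be stabilized by its own on-policy weights. In approximate robust policy iteration [19], however, one set of weights serves all policies. We show that under this requirement the preceding results cannot be improved, even by weights that depend on the regime.

Given positive weights $d(x,i)$, let $\Pi_d$ project each $v_i$ onto $S$ using the weights $d(\cdot,i)$.

**Theorem 8.** Suppose either that $K$ is full and $\gamma\lambda_m>1$, or that $K$ violates Assumption 6 and $\gamma>\gamma_0$, with $\gamma_0$ as constructed above. Then there is an MDP with envelope $K$ with the following property. For all positive weights $d(x,i)$, there are a deterministic policy $\pi$ and a feature space $S$ such that iterating $\Pi_dT^\pi$ diverges from almost every starting point.

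*Proof.* It suffices to make the spectral radius of $\gamma\Pi_dA^\pi$ exceed one, where $A^\pi$ is the transition operator of $\pi$.

We start from a *base example* that achieves this for uniform weights. Its exogenous space is $\mathbb Z_L\times\Omega_0$ with $L\ge4m$, its chain is $(t,\omega)\mapsto(t-1,\omega)$, and its feature space is a direct sum over layers.

In the second case of the theorem, Section 4.3 supplies the base example. In the first case, let $\Omega_0$ be the set of permutations, and use in every layer the features and regime rule of Theorem 4(b), with $x'=x$. The identity $A[b]=[b\circ f]$ still holds, so (7) does too. In this case put $C=[m]$ and $K_i'=\{e_j:j\ne i\}$.

The MDP uses the same chain on $\mathbb Z_L\times\Omega$, where $\Omega$ is large. The actions in regime $i\in C$ are the next-regime laws in $K_i'\cup\{e_i\}$. Other regimes stay fixed, and we again work in $\mathbb R^C$.

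We use only feature spaces that are direct sums over layers. Call $s=(t,i)\in\mathbb Z_L\times C$ a *site*, and write the weights as $d(s,\omega)$. Three reductions are available.

- We may restrict attention to a subset of $\Omega$, by letting the features vanish elsewhere.
- We may multiply $d(s,\cdot)$ by a positive constant for each $s$. This does not change the projection.
- We may multiply $d(\cdot,\omega)$ by $c(\omega)>0$ for each $\omega$. Multiplying the features by $c(\omega)^{-1/2}$ then gives a similar operator, because the chain preserves $\omega$.

Call two sites *far* if their layers are at cyclic distance at least $m$. Since $L\ge4m$, any two sites are both far from some third site. Let $g_{ss'}(\omega)=\log\big(d(s,\omega)/d(s',\omega)\big)$. Let $R$ be a large constant, to be fixed in Case 2 independently of $\Omega$.

**Case 1: for every far pair, the second largest and second smallest entries of $g_{ss'}$ differ by at most $R$.** Discard the two extreme points of $\Omega$ for each far pair, which removes at most $2(Lm)^2$ points. On the remaining points, every $g_{ss'}$ has oscillation at most $2R$, whether or not the pair is far.

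Fix $\eta>0$. If $\Omega$ is large enough, the pigeonhole principle gives $|\Omega_0|$ points on which all these oscillations are at most $\eta$. After the reductions, the weights on those points lie in $[e^{-\eta},e^\eta]$. Place the base example there. For small $\eta$, its spectral radius still exceeds one by continuity.

**Case 2: some far pair $s=(t,i)$, $s'=(t',j)$ has a larger gap.** Keep the points $\omega_1,\omega_2$ with the largest values of $g_{ss'}$ and the points $\omega_3,\omega_4$ with the smallest. After the reductions, $d(s,\cdot)$ and $d(s',\cdot)$ are entrywise within $e^{-R/2}$ of $(1,1,0,0)$ and $(0,0,1,1)$, respectively. In each layer, give these four points the feature vectors
$$(1,0),\qquad(0,1),\qquad(z,z-1),\qquad(1,1).$$

Consider multiplying a feature combination by the indicator of $\omega_1$ and projecting at site $s$. This acts on the coefficients by a $2\times2$ matrix $Q$. Define $Q'$ in the same way from $\omega_3$ and $s'$. For fixed $z$, as $R\to\infty$,
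$$Q\to\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q'\to\begin{pmatrix}z&z-1\\-z&1-z\end{pmatrix}.$$
Both limits have trace $1$, and their product has trace $z$.

Next we choose an elementary matrix $I-e_i\ell^\top$ and a product $E$ of at most $m-2$ elementary matrices such that $\ell^\top Ee_j\ne0$. If $i=j$, take $E=I$ and any such $\ell$.

If $i\ne j$, take a simple path $i\to i_1\to\dots\to j$. Let $\ell$ come from a witness of its first edge. Let $E$ be the product, from left to right, of elementary matrices witnessing the remaining edges. Then $Ee_j$ is nonnegative, vanishes at $i$ and is positive at $i_1$, so $\ell^\top Ee_j<0$.

Exchanging $i$ and $j$ gives $\ell'$ and $E'$ with $\ell'^\top E'e_i\ne0$.

The policy uses $I-e_i\ell^\top$ at $(t,\omega_1)$ and $I-e_j\ell'^\top$ at $(t',\omega_3)$. On the two arcs of layers between $t$ and $t'$, it applies the factors of $E$ and of $E'$, identically for all $\omega$. These factors preserve the feature space, so the weights at other sites play no role. Everywhere else the policy holds the regime fixed.

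With the factors placed in the appropriate order, one trip around the cycle acts on $\mathbb R^2\otimes\mathbb R^C$ by
$$(I-Q\otimes e_i\ell^\top)(I\otimes E)(I-Q'\otimes e_j\ell'^\top)(I\otimes E').$$
As $R\to\infty$, its trace tends to
$$z\,(\ell^\top Ee_j)(\ell'^\top E'e_i)+\text{a term independent of }z.$$
There are finitely many pairs of sites. We can therefore choose $z$, and then $R$, so that the absolute value of the trace always exceeds $2m\gamma^{-L}$. The matrix has dimension at most $2m$, so its spectral radius exceeds $\gamma^{-L}$, as required. ∎

## 6 Applications

We first relate the results to the domination condition, and then turn to switching problems and option pricing.

### 6.1 Domination and Optimal Stopping

Suppose that the law of $x'$ is also uncertain, but that $\gamma\sum_jP(x',j)\le\beta\hat P(x'|x)$ for all admissible $P$, with $\beta<1$. Add an absorbing regime $0$ with zero reward, and change the discount factor to $\beta$. Give $(x',j)$ probability $\gamma P(x',j)/\beta$, and give the rest of $\hat P(x'|x)$ to $(x',0)$.

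The new model satisfies Assumption 1. Its Bellman operator agrees with the original one on functions that vanish in regime $0$. So domination costs one extra regime, and RPVI converges whenever $\beta\lambda_{m+1}<1$.

With a single original regime we have $\lambda_2=1$, and (5) becomes the $\beta$-contraction of [19, Corollary 4]. Stopping is a move to regime $0$, which is already present. This explains why transitions to terminal states are exempt.

### 6.2 Switching and Abandonment

With two regimes, the full envelope satisfies Assumption 6. For a plant that is on or off, RPVI therefore converges and satisfies (8) for every $\gamma$. This holds for any switching costs, and with failure and restart probabilities anywhere in $[0,1]$. Domination would require $\gamma<1/2$ here, because one exploration law would have to dominate two probability laws with disjoint supports.

Allowing abandonment, as in the mine model of Brennan and Schwartz [7], lowers the threshold to exactly $4\sqrt3-6$. Theorem 4(a) gives convergence below this value, and the following example diverges above it.

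Take live regimes $1,2$, an absorbing regime $0$, and zero rewards. Let $\hat P=\theta I$ on four states, with $\theta<1$. At each $x$, one regime change is offered as an alternative to staying. Put $a=\sqrt3-1$ and $c=2-\sqrt3$.

| $x$ | $6d(x)$ | $(\phi_1,\phi_2)$ | optional move |
|---|---|---|---|
| 1 | 2 | $(1,a)$ | $2\to1$ |
| 2 | 2 | $(a,1)$ | $1\to2$ |
| 3 | 1 | $(-1,-c)$ | $2\to0$ |
| 4 | 1 | $(-c,-1)$ | $1\to0$ |

Let $v_0=0$, $v_1=\phi_1$ and $v_2=\phi_2$. Then $(Tv)_1=\gamma\theta y$, where $y=(1,1,-1,0)$. In the inner product with weights $6d$,

$$\langle y,\phi_1\rangle=1+2\sqrt3=\lambda_3(18-8\sqrt3)=\lambda_3\langle\phi_1,\phi_1\rangle,$$
$$\langle y,\phi_2\rangle=2+\sqrt3=\lambda_3\cdot2\sqrt3=\lambda_3\langle\phi_1,\phi_2\rangle.$$

So $y$ projects to $\lambda_3\phi_1$. By symmetry, $\Pi Tv=\gamma\theta\lambda_3v$. Since $T$ is positively homogeneous, RPVI diverges from $v$ when $\gamma\theta\lambda_3>1$, although $V^*=0$ is exactly representable. If Nature chooses the optional moves instead, robust policy evaluation diverges in the same way from $-v$.

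### 6.3 Option Pricing

Let the regime be an asset price on a grid $z_1<\dots<z_m$ with reflecting ends. Let $x$ collect time and any other factors on which the payoff depends. In a trinomial model with uncertain volatility [4], the probability of moving is unknown, while the martingale condition fixes the direction of a move:
$$J_{i,i+1}=1-J_{i,i-1}=\frac{z_i-z_{i-1}}{z_{i+1}-z_{i-1}}\qquad(1<i<m).$$

This jump chain is reversible, with $w_iJ_{i,i+1}=1/(z_{i+1}-z_i)$. By Theorem 7, RPVI converges for every discount factor, grid size and volatility range. Here
$$\mathcal E(b)^2=\sum_{i<m}\frac{(b_{i+1}-b_i)^2}{z_{i+1}-z_i},$$
so (8) bounds the $L^2$ error of the hedge ratio, with a constant independent of the grid.

Uncertainty in the up probability violates condition (i). So does adding early exercise, because a jump may then land either on a neighboring price or in the exercised regime. By Theorem 7(b), neither envelope has a convergence guarantee at all discount factors.

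## 7 Conclusion

Keeping an uncertain variable exact can replace the domination condition, and we have determined when it does. It always works for a binary variable. For $m$ values and unrestricted dynamics, it works exactly when $\gamma\lambda_m<1$. It works at every discount factor exactly when, within each class, the uncertainty and the control affect only the timing of a reversible jump chain. These results concern the iteration with exact expectations. Finite-sample rates, and the exact threshold for a general envelope that violates Assumption 6, remain open.
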